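# The Price of Gathering Data on Few Trees Under Energy Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how much lifetime a wireless network can lose by gathering unaggregated data on one tree, or on $k$ trees used in turn, instead of splitting its traffic freely. The $n$ nodes lie in a metric space, have equal batteries and produce one message per round. Sending a message over distance $d$ costs the sender $d^\alpha$, for a fixed $\alpha>1$, and reception is free. We show that the worst-case loss is a factor of $\Theta((n/k)^{1-1/\alpha})$ for every $1\le k\le n$. For $\alpha=2$ and a single tree this is $\Theta(\sqrt n)$. The upper bound holds in every metric space, and the lower bound holds on a line. The main tool is a rounding theorem for confluent flows with unit demands: the usual logarithmic loss becomes a constant when small sets of sources cause polynomially smaller congestion. With arbitrary message quantities, the worst-case loss lies between $n/k$ and $\lceil n/k\rceil$.**

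## I. Introduction

In data gathering without aggregation, every message produced in a wireless network must reach a base station, called the *root*. Relays pay for each message they forward, and the network lives until its first battery is empty. The longest lifetime is given by a flow, in which a node may divide its traffic among many receivers. Protocols usually use a tree instead, so that each node has one parent.

Levin, Segal and Shpungin [1] study such trees in two models.

**Scheduling model** – The links are given, and the cost of a node is the number of messages it sends.

**Energy model** – Any two nodes can communicate. The cost of a node is the number of messages it sends, multiplied by $d^\alpha$, where $d$ is the distance to its parent. Typically $2\le\alpha\le4$.

They justify the restriction to trees by the size of routing tables, and measure their algorithms against the best tree. We ask what the restriction itself costs in the energy model. *How much worse than the best flow can the best tree be, and how fast does the loss fall when the network alternates among $k$ trees?* With $k$ trees, each node stores at most $k$ parents, and the network is reconfigured at most $k-1$ times.

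The model, the results and earlier work are described below. Section II proves a rounding theorem in the scheduling model. Section III uses it to answer the question in the energy model.

### A. Definition of terms and network model

We use the following notation.

- $V$ is a set of $n\ge2$ nodes, $r\notin V$ is the root, and $d$ is a metric on $V\cup\{r\}$.
- $\alpha>1$ is fixed, and $\gamma=1-1/\alpha$. Constants in asymptotic notation depend only on $\alpha$.
- Sending one message from $u$ to $v$ costs $u$ the energy $\omega(u,v)=d(u,v)^\alpha$.
- Node $v$ produces $q(v)\in\mathbb Z^+$ messages per round. **Except in Theorem 4, $q\equiv1$.**
- A *tree* is a spanning tree directed towards $r$. The parent of $u$ is $\pi(u)$, and $T(u)$ is the node set of the subtree of $u$, including $u$.
- The cost of $u$ in $T$ is $C_T(u)=\omega(u,\pi(u))\sum_{v\in T(u)}q(v)$.
- A *flow* is a function $f:V\times(V\cup\{r\})\to\mathbb R_{\ge0}$ whose outflow exceeds its inflow by $q(u)$ at each $u\in V$. The cost of $u$ in $f$ is $C_f(u)=\sum_v f(u,v)\,\omega(u,v)$.

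**Network Model.** All nodes have the same battery, and only transmission uses energy. Time is divisible, so the lifetime is the battery size divided by the largest average cost of a node per round.

**Problem Definition.** We compare the following two problems.

**[Splittable data gathering]**
**Input:** $V$, $r$, $d$ and $q$.
**Output:** A flow $f$.
**Objective:** Minimize $\max_u C_f(u)$. The optimum is $OPT^*$.

**[Data gathering on $k$ trees]**
**Input:** $V$, $r$, $d$, $q$ and an integer $1\le k\le n$.
**Output:** Trees $T_1,\dots,T_k$, not necessarily distinct, and time shares $\lambda_i\ge0$ with sum 1.
**Objective:** Minimize $\max_u\sum_i\lambda_iC_{T_i}(u)$. The optimum is $OPT_k$.

For $k=1$ this is the minDGE problem of [1]. The *price of $k$ trees* in a network is $OPT_k/OPT^*$, the ratio of the two optimal lifetimes.

*Example 1:* Let $\alpha=2$. Put $n/2$ nodes in a small cluster at distance 1 from the root, and the others on a chain behind it, with spacing $1/\sqrt n$. A flow can run down the chain and then fan out over the cluster, at cost $O(1)$ per node. In a tree, messages that have met cannot separate. A tree that interleaves $j$ streams along the chain pays about $j$ on the chain and about $n/j$ in the cluster. The two costs balance at $\sqrt n$. We will see that no tree does better here and no metric network is worse, up to constants.

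### B. Our contribution

The main result is that, with one message per node, the worst-case price of $k$ trees is
$$\Theta\big((n/k)^{1-1/\alpha}\big)\qquad\text{for all }1\le k\le n .$$
It follows that, for $X\ge 1$, the number of trees needed to guarantee a $1/X$ fraction of the optimal lifetime is $\Theta(\lceil n/X^{\alpha/(\alpha-1)}\rceil)$. In particular, a constant fraction can require linearly many trees, even on a line. Figure 1 lists the bounds.

| Price of $k$ trees | $q$ | Networks | Reference |
|---|---|---|---|
| $\Omega((n/k)^{1-1/\alpha})$ | $1$ | some networks on a line | Theorem 2 |
| $O((n/k)^{1-1/\alpha})$ | $1$ | every metric, with equal time shares | Theorem 3 |
| at most $\lceil n/k\rceil$ | $\mathbb Z^+$ | every metric | Theorem 4 |
| at least $n/k-\varepsilon$, for any $\varepsilon>0$ | $\mathbb Z^+$ | some networks on a line | Theorem 4 |

Figure 1: Bounds on the price of $k$ trees.

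The upper bound shortcuts the paths of a flow so that no node relays too much, rounds the result to a tree, and selects $k$ such trees. Standard tools would lose a logarithmic factor in the rounding and another in the selection. Theorem 1 removes the first loss and Lemma 5 removes the second.

### C. Previous work

Chang and Tassiulas [2] formulated maximum lifetime routing as a linear program over flows. Kalpakis et al. [3] used flows to build data gathering schedules. For nodes with fixed transmission power, Buragohain et al. [4] used the flow optimum as a benchmark for trees, and gave a small example in which the two lifetimes are $2/3$ and $1/2$. In the energy model with unit messages, Levin et al. [1] treated equally spaced nodes on a line, and gave approximation ratios $O(\log n)$ for grids and $O(\log^2n)$ for random points. Single and multiple topologies have also been studied for broadcast and for convergecast with aggregation [5], [6], where a node's cost does not grow with its subtree. We know of no earlier bound on the price of $k$ trees in the energy model, apart from the bound $\lceil n/k\rceil$ that follows from a standard basic-solution argument.

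A flow supported on a tree is called *confluent*. Chen et al. [7] showed that, with uniform node capacities and $s$ sinks, confluence costs a factor of at most $1+\ln s$ in congestion, and that a logarithmic factor is necessary. For non-uniform capacities, Shepherd and Vetta [8] proved hardness results, and Shepherd et al. [9] gave polylogarithmic approximations under the no-bottleneck assumption. The latter two works concern approximating the best confluent solution in a general graph.

Our proofs borrow several ideas. Theorem 1 grows trees from the sinks and deactivates sinks, as in [7]. Lemma 1 is related to the sawtooth cycles of [7], and to the step of Hajiaghayi et al. [10] that matches terminals to distinct neighbors and shifts an assignment along cycles. Lemma 5 combines the exponential potential method, as in Young [11], with the barrier argument of Batson et al. [12]. We prove the versions that we use.

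## II. Scheduling model

In this section $D$ is an arbitrary directed graph on $V\cup\{r\}$, and $\gamma$ is any number in $(0,1)$.

A *path system* is a finite family of weighted simple directed paths of $D$ that end at $r$. The weights are nonnegative, and the paths starting at each $v\in V$ have total weight 1. Let $F(S,u)$ be the total weight of the paths that start in $S$ and contain $u$. The system is *$(m,\gamma)$-spread* if
$$F(S,u)\le m\,(|S|/n)^\gamma\qquad\text{for all }S\subseteq V,\ u\in V .$$
The case $S=V$ is the usual requirement that the congestion be at most $m$.

**Theorem 1:** *If $D$ has an $(m,\gamma)$-spread path system, then $D$ contains a tree $T$ with $|T(u)|\le A_\gamma m$ for all $u\in V$, where*
$$A_\gamma=\Big(1+\frac{4(1-\gamma)}{1-2^{-\gamma}}\Big)^{1/(1-\gamma)} .$$

### A. Bins and assignments

We place the nodes one at a time in disjoint *bins* $B_1,B_2,\dots$. Let $R$ be the set of nodes not yet placed. A node $u\in R$ is a *neighbor* of bin $i$ if $D$ has an arc from $u$ to $B_i\cup\{r\}$. Only a neighbor of bin $i$ may be placed in it, and it takes the other end of such an arc as its parent. When $R$ is empty we have a tree in which each $T(u)$ lies inside one bin.

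Each bin is *open* or *closed*. A closed bin never changes again.

Let $P$ be a path of the system that starts in $R$. Its *head* is its longest initial segment inside $R$. Bin $i$ is *eligible* for $P$ if the head contains a neighbor of $i$.

An *assignment* $x$ divides the weight of each path that starts in $R$ among the open bins eligible for it. We write $x(P,i)$ for the part given to bin $i$. The *weight* of an open bin $i$ is $\sum_Px(P,i)$, and its *load* is its weight plus $|B_i|$.

Placing a node shortens some heads and may destroy eligibility. We say that a node $u$ *cuts* the pair $(P,j)$ if $x(P,j)>0$, the head of $P$ contains $u$, and no neighbor of $j$ occurs strictly before $u$ on $P$.

**Lemma 1:** *Suppose an assignment is given. Let $I$ be a nonempty set of open bins with distinct neighbors $u_i$, $i\in I$. Then there are an assignment with the same bin weights and a bin $i\in I$ such that $u_i$ cuts no pair $(P,j)$ with $j\in I\setminus\{i\}$.*

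*Proof:* For a bin $j$ eligible for $P$, let $\operatorname{rank}(P,j)$ be the position on $P$ of the first neighbor of $j$. Subtract $1/2$ if $j\in I$ and this first neighbor is $u_j$. Among the assignments with the given bin weights, choose one that minimizes $\sum_{P,j}x(P,j)\operatorname{rank}(P,j)$.

For distinct $i,j\in I$, write $i\to j$ if $u_i$ cuts some pair $(P,j)$. In that case, let $t$ be the position of $u_i$ on $P$. Bin $i$ is eligible for $P$, and $\operatorname{rank}(P,i)\le t-1/2$. The first neighbor of $j$ has position at least $t$, and $u_j\ne u_i$, so $\operatorname{rank}(P,j)\ge t$. Hence moving some weight of $P$ from $j$ to $i$ lowers the objective.

If the relation $\to$ had a directed cycle, we could make this move with the same small amount on each of its arcs. The bin weights would stay the same and the objective would fall. So the relation is acyclic, and some $i\in I$ has no outgoing arc. ■

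### B. Halving the number of open bins

**Lemma 2:** *Suppose that $K$ bins are open, that there is an assignment with all loads at most $\Lambda$, and that $F(R,u)\le c$ for all $u\in V$, where $c>0$. Then we can place nodes and close bins so that at most $K/2$ bins remain open and there is an assignment with all loads at most $\Lambda+2c$. Each newly closed bin has at most $\Lambda+2c$ nodes.*

*Proof:* The set $R$ only shrinks, so $F(R,u)\le c$ holds throughout. Give each open bin an *allowance* $e_i$, initially 0. We maintain an assignment and two invariants.

1. Each open bin $i$ has $0\le e_i<2c$ and load at most $\Lambda+e_i$.
2. The allowances of the open bins sum to at most $c$ times the number of newly closed bins.

Let $I$ be the current set of open bins with $e_i<c$. While $I\neq\emptyset$, we perform one of two steps.

*Case (i): the bins of $I$ cannot be given distinct neighbors.* By Hall's theorem there is an inclusion-minimal $J\subseteq I$ whose set of neighbors $N(J)$ has size at most $|J|-1$. Every path with positive weight in a bin of $J$ meets $N(J)$ in its head. The weights of these bins therefore sum to at most $c(|J|-1)$, and some $i\in J$ has weight less than $c$.

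By minimality, the bins of $J\setminus\{i\}$ can be given distinct neighbors. These $|J|-1$ nodes exhaust $N(J)$. So every path with positive weight in bin $i$ has an eligible bin in $J\setminus\{i\}$. Move the weight of bin $i$ to such bins, raise their allowances by the amounts received, and close bin $i$. The total increase is less than $c$, and each recipient had allowance less than $c$. Both invariants are preserved.

*Case (ii): the bins of $I$ have distinct neighbors $u_i$.* Take the assignment and the bin $i$ from Lemma 1. For every pair $(P,j)$ with $j\ne i$ that $u_i$ cuts, move $x(P,j)$ to bin $i$, and move the same amount of allowance from $j$ to $i$.

All these paths contain $u_i$, so at most $c$ is moved in total. Every bin that gives up weight lies outside $I$, and so had allowance at least $c$. Thus all allowances stay in $[0,2c)$, their sum is unchanged, and both invariants hold.

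Now place $u_i$ in $B_i$. We check that the assignment remains valid and that no load changes.

- The paths that start at $u_i$ are assigned entirely to bin $i$. Their total weight 1 is replaced in its load by the node $u_i$.
- If the head of $P$ contained $u_i$ in a later position, the new head ends just before $u_i$. Its last node is now a neighbor of bin $i$. Every other bin $j$ with $x(P,j)>0$ has a neighbor before $u_i$, since that pair was not cut.
- All other heads are unchanged and keep their eligible bins.

Each step closes a bin or places a node, so the process stops. Suppose $K'$ bins are then open. Each has allowance at least $c$, so the second invariant gives $cK'\le c(K-K')$, that is, $K'\le K/2$. The bounds on loads and on closed bins follow from the first invariant. ■

*Proof of Theorem 1:* If $m\ge n$, any tree in $D$ will do. Otherwise start with $\lceil n/m\rceil\le2n/m$ empty open bins. Every bin is eligible for every path, because the last node before $r$ is a neighbor of all bins. Dividing each path evenly gives loads at most $m$.

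Define $\theta_0=1$ and $\theta_{t+1}=\theta_t+2(2^{1-t}\theta_t)^\gamma$. We claim that after $t$ applications of Lemma 2, at most $2^{1-t}n/m$ bins are open, and all loads and all sizes of closed bins are at most $m\theta_t$. If this holds for $t$, then
$$|R|\le 2^{1-t}\theta_t\,n ,$$
since $|R|$ is the total weight of the open bins. The system is spread, so Lemma 2 applies with $c=m(2^{1-t}\theta_t)^\gamma$. This gives the claim for $t+1$.

Eventually no bin is open, and then $R=\emptyset$. By concavity of $y\mapsto y^{1-\gamma}$,
$$\theta_{t+1}^{1-\gamma}\le\theta_t^{1-\gamma}+(1-\gamma)\theta_t^{-\gamma}(\theta_{t+1}-\theta_t)\le\theta_t^{1-\gamma}+4(1-\gamma)2^{-\gamma t}.$$
Summing gives $\theta_t\le A_\gamma$ for all $t$. ■

## III. Energy model

From now on $\gamma=1-1/\alpha$ and
$$L=(n/k)^\gamma\ge1 .$$
Both the lower and the upper bound turn on subtrees of size about $kL=n^\gamma k^{1/\alpha}$.

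### A. Lower bound for the line topology

**Theorem 2:** *For all $n\ge2$ and $1\le k\le n$, there is a network on a line with $q\equiv1$ in which*
$$OPT_k\ge\frac{(n/k)^{1-1/\alpha}}{24\cdot8^\alpha}\;OPT^* .$$

*Proof:* Let $s=n^{-1/\alpha}$, and put $r$ at 0. Put $\lfloor n/2\rfloor$ *cluster nodes* at distinct points of $[1,1+s)$. Put a *chain node* at $1+js$ for each $1\le j\le\lceil n/2\rceil$.

Consider the following flow. Each chain node with $j\ge2$ forwards everything to its left neighbor. The first chain node divides its traffic evenly among the cluster nodes, which send directly to $r$. A chain node pays at most $ns^\alpha=1$. A cluster node sends $n/\lfloor n/2\rfloor\le3$ messages over a distance less than 2. Hence $OPT^*\le3\cdot2^\alpha$.

Now fix trees $T_i$ with shares $\lambda_i$. Call a chain node *far* if $j\ge n/4$. There are at least $n/4$ far nodes, each at distance at least $ns/4=n^\gamma/4$ from $r$. A *branch* is the subtree of a child of $r$. It is *small* if it has at most $kL$ nodes, and *large* otherwise.

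The message of a far node in a small branch makes at most $kL$ hops. By convexity, the total energy spent on it is at least
$$\frac{(n^\gamma/4)^\alpha}{(kL)^{\alpha-1}}=4^{-\alpha}\Big(\frac n{kL}\Big)^{\alpha-1}=4^{-\alpha}L .$$
Let $\sigma$ be the $\lambda$-weighted average number of far nodes in small branches. If $\sigma\ge n/8$, the average costs of the $n$ nodes sum to at least $4^{-\alpha}Ln/8$. So one of them is at least $4^{-\alpha}L/8$.

If $\sigma<n/8$, the large branches contain at least $n/8$ nodes on average. Each tree has at most $n/(kL)$ large branches. So at most $n/L$ nodes are the top node of a large branch in any of the $k$ trees. These nodes are at distance at least 1 from $r$, and their average costs sum to at least $n/8$. One of them pays at least $L/8$.

In both cases $OPT_k\ge4^{-\alpha}L/8$. ■

### B. Upper bound for general metrics

**Theorem 3:** *In every metric network with $q\equiv1$, and for every $1\le k\le n$, there are trees $T_1,\dots,T_k$ with*
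$$\max_u\frac1k\sum_{i=1}^kC_{T_i}(u)\le\kappa_\alpha\,(n/k)^{1-1/\alpha}\,OPT^*,$$
*where $\kappa_\alpha=5\cdot2^{\alpha-1}(15+2/\gamma)A_\gamma$.*

Scale the metric so that $OPT^*=1$. We first put arbitrary prices $p:V\to\mathbb R_{>0}$ on the energy of the nodes, and build one tree that is good for these prices. We then show how to choose $k$ price vectors. Write $p(V)=\sum_up(u)$, and use the same notation for other functions on $V$.

*1) A flow with a potential:* Call a pair $(u,v)$ with $u\ne v$ *short* if $\omega(u,v)\le2$.

**Lemma 3:** *For all positive prices $p$, there are a flow $g$ and a function $\varphi$ on $V\cup\{r\}$ with $\varphi(r)=0$ such that:*

*(a) $g$ uses only short pairs, and $C_g(u)\le4$ for all $u$;*

*(b) $\varphi(u)-\varphi(v)\ge p(u)\,\omega(u,v)$ whenever $g(u,v)>0$;*

*(c) $\varphi(V)\le4p(V)$.*

*Proof:* In an optimal flow, each node sends at most $1/2$ over pairs with $\omega>2$. Delete the flow on those pairs and double the rest. The outflow of every node now exceeds its inflow by at least 1. Decompose the result into cycles and paths to $r$. Discard the cycles, and scale down the paths from each node to total weight 1. This gives a flow $f$ on short pairs with $C_f(u)\le2$ for all $u$.

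Let $g$ minimize $\sum_up(u)C_g(u)$ subject to (a). This linear program is feasible, and its value is nonnegative. Its dual maximizes $\varphi(V)-4y(V)$ subject to $y\ge0$, $\varphi(r)=0$ and
$$\varphi(u)-\varphi(v)\le(p(u)+y(u))\,\omega(u,v)\qquad\text{for all short }(u,v).\tag{1}$$
Take an optimal dual solution. Complementary slackness gives equality in (1) when $g(u,v)>0$, which proves (b).

The dual value is nonnegative, so $y(V)\le\varphi(V)/4$. Multiplying (1) by $f(u,v)$ and summing gives
$$\varphi(V)\le2p(V)+2y(V)\le2p(V)+\varphi(V)/2 ,$$
which proves (c). ■

*2) Shortcutting the flow and rounding it:*

**Lemma 4:** *For all positive prices $p$, there are a tree $T$ and a vector $z\in[0,1]^V$ such that*
$$C_T(u)\le5\cdot2^{\alpha-1}A_\gamma L\,\big(1+2k\,z(u)\big)\qquad\text{for all }u\in V,\tag{2}$$
$$\sum_up(u)z(u)\le\frac{p(V)}{kL}.\tag{3}$$

*Proof:* Take $g$ and $\varphi$ from Lemma 3, and let $h=k^{-1/\alpha}\le1$. Define a directed graph $D$ that has the arc $(u,w)$ whenever some $v\in V\cup\{r\}$, possibly $v=w$, satisfies
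$$g(u,v)>0,\qquad d(v,w)\le h,\qquad\varphi(w)\le\varphi(v).\tag{4}$$
We show that $D$ has a $(5kL,\gamma)$-spread path system.

By (b), $\varphi$ strictly decreases along the support of $g$. So $g$ decomposes into simple paths to $r$, with total weight 1 from each node. Let $v_0,\dots,v_s=r$ be one of these paths, and let $a_i$ be its length from $v_0$ to $v_i$. Choose $\xi$ uniformly from $[0,h)$. Keep $v_0$, $v_s$, and each intermediate $v_i$ for which $[a_i,a_{i+1})$ meets $\xi+h\mathbb Z$. An intermediate node $v_i$ is kept with probability at most $d(v_i,v_{i+1})/h$.

If $v_i$ and $v_j$ are consecutive kept nodes, then $[a_{i+1},a_j)$ misses $\xi+h\mathbb Z$, so its length is at most $h$. By the triangle inequality, $(v_i,v_j)$ satisfies (4) with $v=v_{i+1}$. The kept nodes therefore form a path of $D$. Divide the weight of each original path among its finitely many outcomes, according to their probabilities. This gives a path system in $D$.

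Let $S\ne\emptyset$, and let $g_S\le g$ be the part of $g$ carried by the original paths that start in $S$. These paths are simple, so $\sum_vg_S(u,v)\le|S|$. By Hölder's inequality and (a),
$$\sum_vg_S(u,v)\,d(u,v)\le\Big(\sum_vg_S(u,v)\Big)^{\gamma}\Big(\sum_vg_S(u,v)\,\omega(u,v)\Big)^{1/\alpha}\le4|S|^\gamma .$$
The paths that start at $u$ contribute at most 1 to $F(S,u)$. Hence
$$F(S,u)\le1+\frac{4|S|^\gamma}h\le\frac{5|S|^\gamma}h=5kL\,(|S|/n)^\gamma .$$

Theorem 1 now gives a tree $T$ in $D$ with $|T(u)|\le5A_\gamma kL$ for all $u$. Let $v_u$ satisfy (4) for the arc $(u,\pi(u))$, and set
$$z(u)=\frac{|T(u)|\,\omega(u,v_u)}{10A_\gamma kL}.$$
The pair $(u,v_u)$ is short, so $z(u)\le1$. Since $h^\alpha=1/k$,
$$C_T(u)\le|T(u)|\,\big(h+d(u,v_u)\big)^\alpha\le2^{\alpha-1}|T(u)|\,\big(1/k+\omega(u,v_u)\big),$$
and (2) follows.

By (b) and (4), $p(u)\,\omega(u,v_u)\le\varphi(u)-\varphi(\pi(u))$. Telescoping along the tree path from each node to $r$ gives
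$$\sum_up(u)|T(u)|\,\omega(u,v_u)\le\sum_u|T(u)|\big(\varphi(u)-\varphi(\pi(u))\big)=\varphi(V)\le4p(V).$$
As $A_\gamma\ge1$, this proves (3). ■

*3) Selecting $k$ trees:* It remains to choose $k$ of the vectors $z$ whose sum is $O(1)$ in all $n$ coordinates. The factor $L$ in the denominator of (3) makes this possible.

**Lemma 5:** *Let $\mathcal Z\subseteq[0,1]^V$ contain a vector satisfying (3) for every positive $p$. Then there are $z_1,\dots,z_k\in\mathcal Z$ with $\sum_iz_i(u)\le7+1/\gamma$ for all $u\in V$.*

*Proof:* Partition $V$ into nonempty groups $V_1,\dots,V_k$ of size at most $\lceil n/k\rceil$. We choose the vectors one by one. Let $Z$ be the sum of those chosen so far, and put
$$\ell_j=\ln\sum_{u\in V_j}(1+L)^{Z(u)}.$$
After $i$ choices, let $U=\ln\lceil n/k\rceil+2+2i/k$ and $s_j=U-\ell_j$. We maintain
$$s_j>0\ \text{ for all }j,\qquad\sum_j\frac1{s_j}\le\frac k2.\tag{5}$$
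Initially $s_j\ge2$, so (5) holds.

For the next choice, define
$$t_j=s_j+\frac2k,\qquad\Delta=\sum_j\Big(\frac1{s_j}-\frac1{t_j}\Big),\qquad w_j=\frac1{t_j}+\frac1{\Delta t_j^2}.$$
We have $\sum_j1/t_j<k/2$ and $\Delta\ge\frac2k\sum_j1/t_j^2$. Hence $\sum_jw_j<k$. Use the prices
$$p(u)=w_j\,e^{-\ell_j}(1+L)^{Z(u)}\qquad(u\in V_j).\tag{6}$$
Then $p(V)=\sum_jw_j<k$. Choose $z\in\mathcal Z$ satisfying (3), and let $\delta_j\ge0$ be the increase of $\ell_j$ when $z$ is added to $Z$.

For $0\le y\le1$ we have $(1+L)^y\le1+Ly$. Together with $\ln(1+y)\le y$, this gives
$$\delta_j\le\frac L{w_j}\sum_{u\in V_j}p(u)z(u).$$
By (3), $\sum_jw_j\delta_j\le p(V)/k<1$. Writing $\beta=\sum_j\delta_j/t_j$, this says
$$\sum_j\frac{\delta_j}{t_j^2}<(1-\beta)\Delta .$$
In particular $\beta<1$, so the new values $t_j-\delta_j$ of the $s_j$ are positive. Moreover,
$$\sum_j\Big(\frac1{t_j-\delta_j}-\frac1{t_j}\Big)=\sum_j\frac{\delta_j}{t_j^2(1-\delta_j/t_j)}\le\frac1{1-\beta}\sum_j\frac{\delta_j}{t_j^2}<\Delta .$$
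Thus $\sum_j1/(t_j-\delta_j)<\sum_j1/s_j$, and (5) is preserved.

After $k$ choices, every $u\in V_j$ satisfies
$$Z(u)\ln(1+L)\le\ell_j<\ln\lceil n/k\rceil+4\le\frac{\ln L}\gamma+\ln2+4 .$$
Since $L\ge1$, we get $Z(u)\le1/\gamma+(\ln2+4)/\ln2<7+1/\gamma$. ■

*Proof of Theorem 3:* Let $\mathcal Z$ be the set of vectors in $[0,1]^V$ that satisfy (2) for some tree. By Lemma 4, it meets the hypothesis of Lemma 5. Take the vectors $z_1,\dots,z_k$ from that lemma, with corresponding trees $T_1,\dots,T_k$. Averaging (2) gives
$$\frac1k\sum_iC_{T_i}(u)\le5\cdot2^{\alpha-1}A_\gamma L\Big(1+2\sum_iz_i(u)\Big)\le\kappa_\alpha L .\qquad■$$

Algorithm 1 collects the steps.

---
**Algorithm 1** ROTATE$(V,r,d,k)$

1. Compute $OPT^*$ and scale $d$ so that it equals 1. Set $Z=0$.
2. For $i=1,\dots,k$:
   - (a) Compute the prices (6), and find $g$ and $\varphi$ as in Lemma 3.
   - (b) Shortcut the paths of $g$ at spacing $k^{-1/\alpha}$, as in Lemma 4.
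   - (c) Round the path system to a tree $T_i$ by Theorem 1, and add its vector $z$ to $Z$.
3. Output $T_1,\dots,T_k$, each with share $1/k$.

---

*Complexity analysis:* The flow $g$ decomposes into $O(n^2)$ paths, and each has $O(n)$ shortcut versions. One rounding performs $O(n)$ steps of Lemma 2. Each step needs polynomially many bipartite matching computations and at most one transportation problem. So the algorithm solves polynomially many linear programs of polynomial size, and otherwise uses polynomially many real operations, including powers and logarithms.

### C. General message quantity

Theorem 3 does not extend to arbitrary message quantities. In that case the standard basic-solution argument is essentially tight.

**Theorem 4:** *For arbitrary $q:V\to\mathbb Z^+$ and $1\le k\le n$, we have $OPT_k\le\lceil n/k\rceil\,OPT^*$. For every $\varepsilon>0$, some $n$-node network on a line, with suitable $q$, has $OPT_k\ge(n/k-\varepsilon)\,OPT^*$.*

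*Proof:* Let $f$ be an optimal flow. After cancelling cycles, we may assume that its support is acyclic. Let each node $u$ independently choose its parent $v$ with probability proportional to $f(u,v)$. The result is a tree $T$. The number of messages that $u$ sends depends only on the choices of nodes before $u$ in a topological order. By induction, its expectation is the outflow of $u$ in $f$. Hence the expectation of $C_T(u)$ is $C_f(u)$.

Partition $V$ into groups $V_1,\dots,V_k$ of size at most $\lceil n/k\rceil$. Minimize $\mu\ge0$ subject to $\lambda\ge0$, $\sum_T\lambda_T=1$, and
$$\sum_T\lambda_T\sum_{u\in V_j}C_T(u)\le\mu\qquad(1\le j\le k).$$
The random tree shows that the optimum is at most $\lceil n/k\rceil OPT^*$. A basic optimal solution has at most $k+1$ positive variables, one of which is $\mu$. It therefore uses at most $k$ trees, and every node has average cost at most $\mu$.

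For the lower bound, put $r$ at 0 and the nodes at distinct points of $[1,1+\eta]$. Give one node $Q$ messages, and give the others one each. The heavy node can pass $Q/n$ messages to each other node, after which all nodes send to $r$. Thus
$$OPT^*\le Q\eta^\alpha+(Q/n+1)(1+\eta)^\alpha .$$
Among any $k$ trees, one has share at least $1/k$. In that tree some child of $r$ sends at least $Q$ messages over distance at least 1. So $OPT_k\ge Q/k$. Now let $Q\to\infty$ and $\eta\to0$. ■

## IV. Conclusion and Future Work

For metric networks with unit messages, equal batteries and a fixed $\alpha>1$, restricting data gathering to $k$ trees costs a factor of $\Theta((n/k)^{1-1/\alpha})$ in lifetime in the worst case. A single network on a line attains this order for all $k$.

We have not optimized the constants, and our upper constant grows without bound as $\alpha\to1$. The case $\alpha=1$, unequal batteries and reception costs are not covered by Theorem 3. It would also be useful to know whether Theorem 1 still holds when each set $S$ may use its own path system. That would make its hypothesis a condition on vertex expansion alone.
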